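\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Convergence Proof for FedADMM\\ with Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedADMM is a federated primal-dual method in which only a sample of the clients works in each round and local problems are solved approximately. Wang, Marella and Anderson obtained its $\mathcal O(1/K)$ rate for nonconvex losses by reducing it to FedDR and quoting the convergence theorem for that method. We give a self-contained proof made of one deterministic inequality for a single client, a telescoping sum, and one expectation. It covers every penalty parameter $\eta>2L$, allows a nonsmooth regularizer, and gives smaller constants than the original theorem.
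\end{abstract}

\section{Introduction}
In federated learning~\cite{fedavg}, a server trains a model on data that stay with its clients. A convergence analysis has to allow for three things: the clients' losses are \emph{heterogeneous}, their computations are \emph{inexact}, and their participation is \emph{partial}. The last two interact, because an idle client keeps its most recent error until it is selected again.

Wang, Marella and Anderson~\cite{wma} proposed FedADMM for this setting, extending FedPD~\cite{fedpd}. Their main result~\cite[Theorem~2]{wma} bounds the mean squared gradient at the server's iterates by $\mathcal O(1/K)$ when the local errors are square summable. They show that FedADMM is a change of variables away from FedDR, a randomized form of Douglas-Rachford splitting (DRS), and then apply~\cite[Theorem~3.1]{feddr}. The analytic work therefore lies in the supplement of~\cite{feddr}.

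Our starting point is that the gradient at the server is an average of client residuals $r_i^k$, each fixed \emph{before} the clients of round $k$ are drawn. If client $i$ is drawn, the decrease of its own potential bounds $\|r_i^k\|^2$, up to its new error. If it is not drawn, we need no estimate for it at all. This yields:
\begin{enumerate}
\item A single inequality (Lemma~\ref{lem}) that replaces separate estimates of descent, consensus error and stationarity. It holds for an arbitrary output of the local solver.
\item A convergence bound for all $\eta>2L$ (Theorem~\ref{main}). The proof uses no reduction to DRS, no virtual updates of idle clients, and no free parameters. Probability enters only in its last step.
\item The theorem of~\cite{wma}, with its full parameter range and its stated constants (Corollary~\ref{cor}).
\end{enumerate}

\subsection{Related Work}
\textbf{ADMM and DRS:} The closest argument is that of Hong, Luo and Razaviyayn~\cite[Lemmas~2.1--2.3]{hlr}. For exact local solves, they bound the dual step by the primal step and deduce that the augmented Lagrangian decreases; they also bound it below by the objective. We use all three ideas, and their penalty condition already gives the threshold $2L$. For random participation they prove asymptotic stationarity through virtual iterates and supermartingale convergence, while their rate~\cite[Theorem~2.5]{hlr} is for full participation. Themelis and Patrinos~\cite{tp} treat the Lagrangian as a majorizing model and establish the equivalence of ADMM and DRS without convexity. Certifying stationarity through the gradients of the gaps between such models and the losses is an idea from Mairal's analysis of MISO~\cite{miso}. Descent along every sample path is used in~\cite{ltp,feddr}.

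\textbf{Federated Learning:} Among the analyses we know, only that of FedDR~\cite{feddr} reaches the full statement in~\cite{wma}. It passes through separate bounds on the consensus error, the gradient mapping, and the sure and expected decrease of a Lyapunov function, with free parameters from several uses of Young's inequality. It also allows a relaxation parameter, which FedADMM does not have and we do not treat.

Direct analyses are available under other hypotheses. In our notation, Gong, Li and Freris~\cite{glf} take $\eta>(1+\sqrt5)L$ and fixed tolerances, which leave a nonvanishing term in the bound. Zhou and Li~\cite{zl} take $\eta\ge3L$, geometrically decreasing tolerances, and bounded gaps between selections of each client. Like both papers, we measure local errors by gradient residuals, and like~\cite{zl} we add an error term to the Lagrangian. Dai, Pan and Yan~\cite{dpy} study a method with a different server step, using relative errors, uniform sampling, $\eta\ge8L$ and virtual local outputs. What we add to these ingredients is the one-client inequality~\eqref{key} and the shorter proof it permits.

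\section{Preliminaries and Problem Formulation}
The problem is
\[
\min_{x\in\R^d}\ F(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^n f_i,
\]
where $g$ is proper, closed and convex. Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\cS_k\subseteq[n]$ is the set of clients active in round $k$.

\begin{assume}\label{a1}
$\operatorname{dom}F\ne\emptyset$ and $F^\star=\inf F>-\infty$.
\end{assume}
\begin{assume}\label{a2}
\textbf{(Smoothness)} Every $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assume}
\begin{assume}\label{a3}
\textbf{(Sampling)} Conditionally on everything that precedes round $k$, each client belongs to $\cS_k$ with probability at least $\hat p>0$.
\end{assume}
Independent draws from a proper sampling scheme, the model of~\cite{wma,feddr}, satisfy Assumption~\ref{a3} with $\hat p=\min_i\mathbb P(i\in\cS_k)$. Integrating Assumption~\ref{a2} along a segment gives the usual bound
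\begin{equation}\label{taylor}
|f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .
\end{equation}
We write $\prox_{h/\eta}(s)$ for the minimizer of $h+\frac\eta2\|\cdot-s\|^2$. It exists and is unique for $h=g$, and for $h=f_i$ when $\eta>L$.

\section{FedADMM and FedDR}
\subsection{FedADMM}
Fix $\eta>L$. The augmented Lagrangian of client $i$ is
\[
\cL_i(x,y,z)=f_i(x)+\langle z,x-y\rangle+\tfrac\eta2\|x-y\|^2 ,
\]
and its minimizer in $x$ is $\prox_{f_i/\eta}(y-z/\eta)$. FedADMM~\cite[Algorithm~2]{wma} starts from $\bar x^0=x_i^0=x^0\in\operatorname{dom}F$ and $z_i^0=0$. In round $k$, each client $i\in\cS_k$ computes $x_i^{k+1}$ and $z_i^{k+1}$ with
\begin{gather}
\big\|x_i^{k+1}-\prox_{f_i/\eta}(\bar x^k-z_i^k/\eta)\big\|\le\epsilon_{i,k+1},\label{primal}\\
z_i^{k+1}=z_i^k+\eta(x_i^{k+1}-\bar x^k).\label{dual}
\end{gather}
The other clients keep their variables. The server then sets
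\begin{equation}\label{server}
\bar x^{k+1}=\prox_{g/\eta}(\tilde x^{k+1}),\qquad\text{where}\quad
\tilde x^k=\frac1n\sum_{i=1}^n\big(x_i^k+z_i^k/\eta\big).
\end{equation}
It maintains this average, starting at $\tilde x^0=x^0$, from increments sent by the active clients. The initial tolerances have the meaning given to them in~\cite{feddr}, which is implicit in~\cite{wma} (see Remark~\ref{init-remark}):
\begin{equation}\label{init}
\big\|x_i^0-\prox_{f_i/\eta}(x^0)\big\|\le\epsilon_{i,0}.
\end{equation}

\subsection{FedDR}
FedDR, with step size $1/\eta$ and relaxation parameter $1$, starts from $s_i^0=\bar x^0=x^0$ and points $x_i^0$ satisfying~\eqref{init}. Its updates are
\begin{gather*}
s_i^{k+1}=s_i^k+\bar x^k-x_i^k,\qquad
\big\|x_i^{k+1}-\prox_{f_i/\eta}(s_i^{k+1})\big\|\le\epsilon_{i,k+1}\qquad(i\in\cS_k),\\
\bar x^{k+1}=\prox_{g/\eta}\Big(\frac1n\sum_{i=1}^n(2x_i^{k+1}-s_i^{k+1})\Big),
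\end{gather*}
and again idle clients keep their variables.

\section{Theoretical Analysis}
For completeness we first record the equivalence~\cite[Theorem~1]{wma}, with the substitution used there. The convergence proof does not depend on it.

\begin{thm}\textbf{(Equivalence)}
For the same sets $\cS_k$ and tolerances, the invertible linear substitution $s_i^k=x_i^k-z_i^k/\eta$ maps the runs of FedADMM onto the runs of FedDR with $x_i^0=x^0$.
\end{thm}
\begin{proof}
The initial states correspond. Equation~\eqref{dual} says exactly that $s_i^{k+1}=\bar x^k-z_i^k/\eta$, and the right side equals $s_i^k+\bar x^k-x_i^k$. So the client steps agree. The server steps agree because $2x_i^k-s_i^k=x_i^k+z_i^k/\eta$.
\end{proof}

From now on $\eta>2L$. Define two constants and a potential for each client:
\[
A=\frac{4\eta(\eta+L)}{\eta-2L},\qquad B=\frac{50\eta^2}{(\eta-2L)^2},\qquad
\Phi_i(x,y,z)=A\,\cL_i(x,y,z)+B\|\nabla f_i(x)+z\|^2 .
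\]

\begin{lem}\label{lem}\textbf{(One client)}
Under Assumption~\ref{a2}, let $x,x^+,y,z\in\R^d$ be arbitrary, and put $z^+=z+\eta(x^+-y)$ and $r=\nabla f_i(y)+z+\eta(x-y)$. Then $\Phi_i(x,y,z)\ge Af_i(y)$, and
\begin{equation}\label{key}
\|r\|^2\le\Phi_i(x,y,z)-\Phi_i(x^+,y,z^+)+2B\|\nabla f_i(x^+)+z^+\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Dividing $f_i,L,z,z^+$ and $\eta$ by $\eta$ divides both sides of each claim by $\eta^2$. So assume $\eta=1$ and $L<\frac12$. Write $e=\nabla f_i(x)+z$ and $e^+=\nabla f_i(x^+)+z^+$. By~\eqref{taylor},
\[
\cL_i(x,y,z)-f_i(y)\ge\langle e,x-y\rangle+\tfrac14\|x-y\|^2\ge-\|e\|^2 .
\]
Since $A\le B$, this proves the first claim.

Let $u=x^+-x$ and $w=x^+-y=z^+-z$. Substituting $x-y=w-u$ and $z=z^+-w$ gives
\begin{align*}
w&=e^+-e+\nabla f_i(x)-\nabla f_i(x^+),\\
r&=e^+-u+\nabla f_i(y)-\nabla f_i(x^+),\\
\Delta:=\cL_i(x,y,z)-\cL_i(x^+,y,z^+)&=f_i(x)-f_i(x^+)-\langle z^+,u\rangle+\tfrac12\|u\|^2-\|w\|^2 .
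\end{align*}
Put $\sigma=\|e\|+\|e^+\|$, $m=\|u\|+\sigma$ and $q=(1+L)(1-2L)>0$. The first identity gives $\|w\|\le L\|u\|+\sigma\le m$. The second then gives $\|r\|\le(1+L)m$. The third, with~\eqref{taylor} based at $x^+$, gives
\begin{align*}
2\Delta&\ge(1-L)\|u\|^2-2\sigma\|u\|-2(L\|u\|+\sigma)^2\\
&\ge q\|u\|^2-(2+4L)\sigma m\ \ge\ qm^2-5\sigma m,
\end{align*}
where the last step uses $\|u\|^2\ge m^2-2\sigma m$ and $2q+2+4L\le4+2L\le5$. Completing the square,
\[
4q\Delta+25\sigma^2\ \ge\ q^2m^2+(qm-5\sigma)^2\ \ge\ (1-2L)^2\|r\|^2 .
\]
As $\sigma^2\le2\|e\|^2+2\|e^+\|^2$, we obtain $\|r\|^2\le A\Delta+B\|e\|^2+B\|e^+\|^2$, which is~\eqref{key}.
\end{proof}

We measure stationarity by $G^k=\nabla f(\bar x^k)+\eta(\tilde x^k-\bar x^k)$. If $g\equiv0$, then $G^k=\nabla f(\bar x^k)$ for all $k\ge0$. For general $g$, \eqref{server} gives $G^k\in\nabla f(\bar x^k)+\partial g(\bar x^k)$ for $k\ge1$.

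\begin{thm}\label{main}\textbf{(Convergence)}
Under Assumptions~\ref{a1}--\ref{a3}, FedADMM with $\eta>2L$ satisfies, for every $K\ge0$,
\begin{equation}\label{rate}
\hat p\sum_{k=0}^K\E\|G^k\|^2\le A\,[F(x^0)-F^\star]+\frac{7A^2}{n}\sum_{k=0}^{K+1}\sum_{i=1}^n\epsilon_{i,k}^2 .
\end{equation}
\end{thm}
\begin{proof}
Set $e_i^k=\nabla f_i(x_i^k)+z_i^k$, $\ r_i^k=\nabla f_i(\bar x^k)+z_i^k+\eta(x_i^k-\bar x^k)$, and
\[
V_k(y)=Ag(y)+\frac1n\sum_{i=1}^n\Phi_i(x_i^k,y,z_i^k).
\]
Up to a term independent of $y$, this is $A\big(g(y)+\frac\eta2\|y-\tilde x^k\|^2\big)$. Hence $\bar x^{k+1}$ minimizes $V_{k+1}$. Sum~\eqref{key} over $i\in\cS_k$ with $y=\bar x^k$. Idle clients contribute nothing to $V_k(\bar x^k)-V_{k+1}(\bar x^k)$, so
\begin{equation}\label{step}
\frac1n\sum_{i\in\cS_k}\|r_i^k\|^2\le V_k(\bar x^k)-V_{k+1}(\bar x^{k+1})+\frac{2B}n\sum_{i\in\cS_k}\|e_i^{k+1}\|^2 .
\end{equation}
Here $V_0(\bar x^0)=AF(x^0)+\frac Bn\sum_i\|e_i^0\|^2$, and $V_{K+1}\ge AF\ge AF^\star$ by Lemma~\ref{lem}.

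For $i\in\cS_k$, \eqref{dual} shows that $e_i^{k+1}$ is the gradient of $\cL_i(\cdot,\bar x^k,z_i^k)$ at $x_i^{k+1}$. This gradient is $(\eta+L)$-Lipschitz and vanishes at the minimizer, so $\|e_i^{k+1}\|\le(\eta+L)\epsilon_{i,k+1}$ by~\eqref{primal}. The same argument for $\cL_i(\cdot,x^0,0)$ gives $\|e_i^0\|\le(\eta+L)\epsilon_{i,0}$ by~\eqref{init}. Since $2B(\eta+L)^2=\frac{25}4A^2\le7A^2$, summing~\eqref{step} shows that, on every sample path, $\frac1n\sum_{k=0}^K\sum_{i\in\cS_k}\|r_i^k\|^2$ is at most the right side of~\eqref{rate}.

Finally, $G^k=\frac1n\sum_{i=1}^n r_i^k$, and each $r_i^k$ is determined before $\cS_k$ is drawn. Convexity of $\|\cdot\|^2$ and Assumption~\ref{a3} give
\[
\hat p\,\E\|G^k\|^2\le\frac{\hat p}n\sum_{i=1}^n\E\|r_i^k\|^2\le\E\Big[\frac1n\sum_{i\in\cS_k}\|r_i^k\|^2\Big].
\]
Summing over $k$ proves~\eqref{rate}.
\end{proof}

It remains to compare constants. For $\gamma_1,\gamma_2,\gamma_4>0$, write $t=L/\eta$ and $\delta=1-t-2t^2-4\gamma_4(1+t^2)$. The constants of~\cite[Theorem~2]{wma} are
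\begin{gather*}
\beta=\frac{\hat p\,\eta\,\delta}{2(1+\gamma_1)(1+t^2)},\qquad
\rho_2=\frac{2\eta(1+t)^2}{\gamma_4}+\eta(1+t^2)+\frac{\eta\,\delta}{2\gamma_1(1+t^2)},\qquad
\rho_1=\rho_2+\eta(1+t^2),\\
C_1=\frac{2(\eta+L)^2(1+\gamma_2)}{\beta},\qquad C_2=\rho_1C_1,\qquad
C_3=\rho_2C_1+\frac{(\eta+L)^2(1+\gamma_2)}{\gamma_2}.
\end{gather*}
The parameter $\gamma_3$ listed there occurs in none of them. That theorem is stated for
\[
\eta>\frac{4L(1+2\gamma_4)}{\sqrt{9-16\gamma_4(1+4\gamma_4)}-1},\qquad\text{with }\beta>0 .
\]
Whenever the denominator is positive, both conditions say $\delta>0$. We use only $\beta>0$.

\begin{coro}\label{cor}\textbf{(Theorem 2 of \cite{wma})}
Under Assumptions~\ref{a1}--\ref{a3}, if $g\equiv0$ and $\beta>0$, then
\[
\frac1{K+1}\sum_{k=0}^K\E\|\nabla f(\bar x^k)\|^2\le\frac{C_1[F(x^0)-F^\star]}{K+1}
+\frac1{n(K+1)}\sum_{k=0}^K\sum_{i=1}^n\big(C_2\epsilon_{i,k}^2+C_3\epsilon_{i,k+1}^2\big).
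\]
\end{coro}
\begin{proof}
We have $\delta>0$ and $q:=(1+t)(1-2t)\ge\delta+4\gamma_4$. Thus $\eta>2L$, $q^2\ge16\gamma_4\delta$, and $A=4\eta(1+t)^2/q$. Therefore
\[
\hat p\,C_1\ge\frac{4\eta(1+t)^2}{\delta}>A,\qquad
\hat p\min\{C_2,C_3\}\ge\hat p\,\rho_2C_1\ge\frac{8\eta^2(1+t)^4}{\gamma_4\delta}\ge8A^2 .
\]
Now divide~\eqref{rate} by $\hat p(K+1)$.
\end{proof}

\begin{remark}
Let $g\equiv0$ and $\frac1n\sum_{i,k}\epsilon_{i,k}^2\le D$. By~\eqref{rate}, a point $x$ drawn uniformly from $\bar x^0,\dots,\bar x^K$ satisfies $\E\|\nabla f(x)\|^2\le\varepsilon^2$ once
\[
K+1\ge\frac{A[F(x^0)-F^\star]+7A^2D}{\hat p\,\varepsilon^2}.
\]
This contains the $\mathcal O(\varepsilon^{-2})$ round complexity of~\cite[Corollary~1]{wma}. For random tolerances, the same proofs apply with $\E[\epsilon_{i,k}^2]$ in place of $\epsilon_{i,k}^2$ in the final bounds.
\end{remark}

\begin{remark}\label{init-remark}
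The theorem of~\cite{wma} would be false if the $\epsilon_{i,0}$ were free parameters rather than bounds on the initial error as in~\eqref{init}. Take $f_{1,2}(x)=\frac12(x\mp1)^2$, $g\equiv0$ and $x^0=0$, with exact solves and one active client per round. Then $F(x^0)=F^\star$, but $\nabla f(\bar x^1)=\bar x^1=\pm1/(1+\eta)$. So the bound fails for $K=1$ if all tolerances are set to zero.
\end{remark}

\section{Conclusion}
The convergence theorem for FedADMM follows from one inequality about one client. Because that inequality bounds a residual fixed before sampling, it can be summed along each sample path, and partial participation costs only the factor $1/\hat p$ at the end. The same argument handles inexact solves and a nonsmooth regularizer for all $\eta>2L$.

\begin{thebibliography}{11}
\bibitem{dpy} S.~Dai, J.~Pan, and M.~Yan, ``Relative-error composite federated optimization with one server-side proximal step per round,'' arXiv:2611.04448, 2026.

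\bibitem{glf} Y.~Gong, Y.~Li, and N.~M. Freris, ``FedADMM: A robust federated deep learning framework with adaptivity to system heterogeneity,'' in \emph{IEEE International Conference on Data Engineering}, 2022. arXiv:2204.03529.

\bibitem{hlr} M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM Journal on Optimization}, vol.~26, 2016. arXiv:1410.1390.

\bibitem{ltp} P.~Latafat, A.~Themelis, and P.~Patrinos, ``Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems,'' arXiv:1906.10053, 2019.

\bibitem{miso} J.~Mairal, ``Incremental majorization-minimization optimization with application to large-scale machine learning,'' \emph{SIAM Journal on Optimization}, vol.~25, 2015. arXiv:1402.4419.

\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Artificial Intelligence and Statistics}, 2017, pp.~1273--1282.

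\bibitem{tp} A.~Themelis and P.~Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM Journal on Optimization}, vol.~30, pp.~149--181, 2020.

\bibitem{feddr} Q.~Tran-Dinh, N.~H. Pham, D.~T. Phan, and L.~M. Nguyen, ``FedDR -- randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization,'' \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021. arXiv:2103.03452.

\bibitem{wma} H.~Wang, S.~Marella, and J.~Anderson, ``FedADMM: A federated primal-dual algorithm allowing partial participation,'' arXiv:2203.15104, 2022.

\bibitem{fedpd} X.~Zhang, M.~Hong, S.~Dhople, W.~Yin, and Y.~Liu, ``FedPD: A federated learning framework with adaptivity to non-IID data,'' \emph{IEEE Transactions on Signal Processing}, vol.~69, pp.~6055--6070, 2021.

\bibitem{zl} S.~Zhou and G.~Y. Li, ``Federated learning via inexact ADMM,'' arXiv:2204.10607, 2022.
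\end{thebibliography}
\end{document}
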